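# Consistent estimation of neuronal connectivity in Markov network models by slowly imaging one neuron at a time

Claude

*Autonomous unpublished manuscript*

**Abstract** Shotgun imaging aims to recover the connectivity of a large neuronal population from many partial views of its activity. We show that, in broad classes of nonlinear Markov networks of binary neurons, no two neurons need appear in the same frame and the frames may be arbitrarily far apart. In discrete time, one neuron per frame identifies every stationary model of known finite order in which all histories occur and the transition matrix is nonsingular. This includes the Bernoulli generalized linear models (GLMs) whose post-spike filters have a common length exceeding that of the coupling filters. In continuous time, for two-state neurons with bounded rates and bounded total interaction per neuron, we estimate the direct connection between two neurons from those two alone. They are read one at a time, at jittered intervals of at least any prescribed Δ, through a noisy linear calcium indicator with known time constant. For the exponential GLM, accuracy ε takes time polynomial in 1/ε and independent of the number of hidden neurons, with no mixing assumption. For sparse GLMs with known smooth nonlinearity, bounded susceptibility and direct readout, imaging k of N neurons per frame gives all weights in time O((N/k)² ε⁻² log N). No adaptive design improves on this by more than the logarithm. The constants and the degree of the polynomial depend on Δ.

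**Keywords** Functional connectivity · Shotgun sampling · Hidden inputs · Calcium imaging · Minimax rates

## 1 Introduction

Optical imaging of neuronal activity trades the number of recorded cells against the frame rate. A shortage of either harms the inference of connectivity. Unobserved neurons create correlations that resemble synapses, and slow frames mix direct connections with indirect ones. The simulations of Mishchenko et al. (2011), for example, called for frame rates of at least 30 Hz.

Shotgun sampling addresses the first difficulty by moving a small field of view through the population (Turaga et al. 2013; Soudry et al. 2015). Mishchenko (2016) proved that it is consistent whenever the observations cover an *identifying set* of marginal distributions. He found such sets for the linear model and, assuming a central limit theorem, for nonlinear models in the limit of infinitely many neurons. They consist of pairs or triples seen in the same and in consecutive time bins. For the linear model he also derived an imaging time proportional to the inverse square of the observed fraction. He left open the identifying sets of general models, the relative speed of different designs, and the effect of slow calcium signals.

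The closest subsequent guarantees also rely on simultaneous or fast observations. Simeon (2026) shows that some pairs can be omitted in the linear model, although at most about a third of them if only the covariances at lags zero and one are used. Jayakumar et al. (2026) learn Ising models from simultaneous moments whose order grows with the coupling strength. In continuous time, direct connections can be isolated through events in very short windows (Bresler et al. 2018; De Santis et al. 2022; Gaitonde et al. 2025) or through high-frequency correlations (Wakhloo and Mizera 2026).

We show that neither simultaneity nor speed is necessary, and we determine what can be gained by changing the design.

1. **Identifying sets.** Widely spaced readings of single neurons identify any stationary binary Markov model of known finite order with full support and nonsingular transition matrix (Theorem 1). The result is global and holds at every network size and coupling strength.
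2. **Hidden inputs.** In continuous-time networks of two-state neurons with bounded rates and bounded total interaction per neuron, slow readings reproduce instantaneous statistics at a polynomial cost that is independent of the network size (Theorem 2). A direct connection can then be estimated from its two endpoints, even if no other neuron is ever seen (Theorem 3).
3. **Speed of convergence.** For sparse networks of this kind with known smooth nonlinearity, bounded susceptibility and direct readout, one slow field of view attains the inverse-square law at the parametric rate. No adaptive protocol with the same field size and minimal frame interval gains more than a logarithmic factor (Theorem 4).

Several ingredients come from earlier work. Unobserved covariances have been inferred from lagged ones in linear models (Turaga et al. 2013; Nonnenmacher et al. 2017). Random sampling times are known to help identify a Markov generator (Duffie and Glynn 2004), and finite sums of exponentials have been used to infer Markov dynamics across an instrument's dead time (arXiv:2612.12007). Our comparison of two orders of the same transitions follows the cycle statistics of Gaitonde et al. (2025). The commutator estimate is a standard one for quantum spin systems (Bratteli and Robinson 1997). Stable analytic extrapolation is classical (see Trefethen 2020), and interpolation in time has been used to learn quantum generators (Stilck França et al. 2024). The step that links these ideas here is that multi-time correlations are bounded on a complex neighborhood whose width does not shrink as the network grows.

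Section 2 defines the models and the protocols. Section 3.1 treats identifying sets, Section 3.2 slow measurements, Section 3.3 hidden inputs and Section 3.4 the speed of convergence. Section 4 discusses the results and their limits. The longer proofs are in the appendices.

## 2 Materials and methods

### 2.1 Slow shotgun sampling

We write $\mathcal X_t\in\{0,1\}^N$ for the activity of the population and $\mathcal X_{it}$ for that of neuron $i$. A *frame* is a simultaneous reading of a set of neurons.

**Definition 1** For $1\le k\le N$ and $\Delta>0$, a *$(k,\Delta)$-protocol* takes frames of at most $k$ neurons and waits at least $\Delta$ before each frame. The times and the neurons may be random and may depend on earlier readings. The *imaging time* $T$ is a fixed bound on its duration.

The network runs freely throughout. It is never reset or stimulated.

### 2.2 Statistical models of neuronal population activity

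#### 2.2.1 Discrete-time models

A Markov model of order $K\ge1$ is described by a transition matrix $P$ on the $D=2^{NK}$ histories $(\mathcal X_{t-K+1},\dots,\mathcal X_t)$. In discrete time, readings are exact and $\Delta$ is an integer. The main example is the Bernoulli GLM, in which neurons spike independently given the past, with

$$\Pr(\mathcal X_{it}=1\mid\text{past})=f\Big(b_i+\sum_{j}\sum_{s=1}^K w_{ij}(s)\,\mathcal X_{j,t-s}\Big).\tag{1}$$

Here $f:\mathbb R\to(0,1)$ is known and strictly increasing.

#### 2.2.2 Continuous-time models

A quiescent neuron spikes and becomes active at a rate $r_i(x)\in[1/R,R]$ that depends on the states of the other neurons. An active neuron becomes quiescent at rate 1, which sets the unit of time. If $x^i$ is the state $x$ with coordinate $i$ flipped, the generator is

$$Qg(x)=\sum_i\big[(1-x_i)r_i(x)+x_i\big]\big[g(x^i)-g(x)\big].\tag{2}$$

The GLM case is

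$$r_i(x)=f(h_i(x)),\qquad h_i(x)=b_i+\sum_{j\ne i}w_{ij}x_j,\qquad |b_i|+\sum_j|w_{ij}|\le\lambda.\tag{3}$$

This is the stochastic Wilson–Cowan model (Benayoun et al. 2010). Each spike opens a synaptic current whose mean decays exponentially. The weights need not be symmetric.

A reading of neuron $i$ at time $t$ returns

$$c_i(t)+\xi,\qquad\text{where}\quad \tau\,\dot c_i=\mathcal X_{it}-c_i,\quad c_i(0)\in[0,1].\tag{4}$$

The indicator time constant $\tau\ge0$ is known, and $\tau=0$ means direct readout, $c_i(t)=\mathcal X_{it}$. The noise terms $\xi$ are independent of each other and of the network, have mean zero, and satisfy $|\xi|\le\sigma$.

### 2.3 Locality and susceptibility

The symbol $\|\cdot\|$ denotes the supremum norm and the associated operator norm. An operator *acts on* a set $Z$ of neurons if it is the tensor product of an operator on the coordinates in $Z$ with the identity. Operators acting on disjoint sets commute.

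**Definition 2** An operator $Q$ is *$\Lambda$-local* if $Q=\sum_ZQ_Z$, where $Q_Z$ acts on $Z$ and

$$\sum_{Z\ni i}\|Q_Z\|\,e^{|Z|}\le\Lambda\qquad\text{for every } i.$$

We call a network $\Lambda$-local if its generator is. The definition involves no spatial geometry, and $\Lambda$ need not be small.

**Lemma 1** *Network (2) is $\Lambda$-local, with $\Lambda$ independent of $N$, in each of the following cases.*

*(a) The rates are arbitrary, each depends on at most $d$ neurons, and each neuron affects at most $d$ rates.*

*(b) The rates have the form (3) with $f$ entire, for instance $f=\exp$, and $\sum_i|w_{ij}|\le\lambda$ for every $j$. The number of synapses is unrestricted.*

*Proof* In (a), each summand of (2) has norm at most $2R$ and acts on at most $d+1$ neurons. So $\Lambda=2R(d+1)e^{d+1}$ works.

In (b), put $f_n=\max_{|b|\le\lambda}|f^{(n)}(b)|/n!$ and expand $r_l$ in a Taylor series about $b_l$. The monomial $x_{j_1}\cdots x_{j_n}$ contributes an operator on $\{l,j_1,\dots,j_n\}$ of norm at most $2f_n|w_{lj_1}\cdots w_{lj_n}|$. For fixed $i$ and $n$, the terms with $l=i$ total at most $2f_n\lambda^n$. Those with $i$ among $j_1,\dots,j_n$ total at most $2nf_n\lambda^n$. So $\Lambda=2e+2\sum_n(n+1)f_n\lambda^ne^{n+1}$ works, and the series converges because $f$ is entire. ∎

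The next quantity is used only in Theorem 4. Let $|g|_1=\sum_i\max_x|g(x^i)-g(x)|$. The *susceptibility* of a network is the least $\chi$ such that

$$\int_0^\infty|e^{tQ}g|_1\,dt\le\chi\,|g|_1\qquad\text{for all } g.\tag{5}$$

It is finite for every network (2). Theorem I.3.9 of Liggett (1985), specialized to (2), states that

$$|e^{tQ}g|_1\le e^{(\Gamma-1)t}|g|_1,\qquad \Gamma=\max_i|r_i|_1.\tag{6}$$

Thus $\chi\le1/(1-\Gamma)$, whatever $N$ is, when $\Gamma<1$.

Below, $C$, $c$ and $\gamma$ are positive constants that may change from line to line. They may depend on $R,\Lambda,\lambda,d,f,\Delta,\tau,\sigma$ and on a bound for $\chi$, all of which are known where they are used. They never depend on $N$, on $k$, on the accuracy or confidence, or on the particular network.

## 3 Results

### 3.1 Identifying sets with one neuron per frame

**Theorem 1** *Consider a stationary binary Markov model of order $K$ in which every history has positive probability and $P$ is nonsingular. Fix an integer $\Delta\ge1$. Among all stationary models of order $K$ on the same neurons, this model is uniquely identified by the distributions of*

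$$(\mathcal X_{i_1t_1},\dots,\mathcal X_{i_mt_m}),\qquad m\le2NK,\qquad \Delta\le t_{a+1}-t_a<\Delta+2D.\tag{7}$$

*Proof* Let $A$ be a nonsingular matrix of size at most $2D$ and let $s\ge0$. By the Cayley–Hamilton theorem, $A^{s-\Delta}$ is a polynomial in $A$ of degree below $2D$. Hence $A^s=p_s(A)$ for a polynomial $p_s$ whose exponents all lie in $[\Delta,\Delta+2D)$.

Let $\pi$ be the stationary law. The probability of prescribed values for $m$ readings with gaps $s_2,\dots,s_m\ge0$ is

$$\pi E_1P^{s_2}E_2\cdots P^{s_m}E_m\mathbf 1,\tag{8}$$

where $E_a$ is the diagonal matrix that tests one neuron in the newest bin. Suppose that $(\pi',P')$ gives the same distributions (7).

We first show that $P'$ is nonsingular. Let $H(z,z')$ be the probability that history $z$ ends at time 0 and history $z'$ begins at time $\Delta$. Then $H(z,z')=\pi(z)P^{\Delta+K-1}(z,z')$, so $H$ is nonsingular. Each entry has the form (8), with $m=2NK$ and middle gap $\Delta$. Take $A=P$, and write every factor $P^s$ except the middle one as $p_s(P)$. The resulting expression is a linear combination of probabilities from (7), so its value does not change when $(\pi,P)$ is replaced by $(\pi',P')$. Therefore $H(z,z')=\ell_z(P')^\Delta g_{z'}$ for some row vectors $\ell_z$ and column vectors $g_{z'}$. This forces $P'$ to be nonsingular.

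Now take $A=P\oplus P'$. Substituting $p_s$ in (8) expresses the probability of any $m\le2NK$ readings, at arbitrary gaps, through (7), with the same coefficients in both models. Since $N(K+1)\le2NK$, the two models have the same law on $K+1$ consecutive bins. They are therefore equal. ∎

**Corollary 1** *The conclusion of Theorem 1 holds for the following models.*

*(a) Every GLM (1) with $w_{ii}(K)\ne0$ for all $i$ and $w_{ij}(K)=0$ for all $j\ne i$.*

*(b) Lebesgue-almost every GLM (1), if $f$ is real analytic.*

*(c) Every first-order model in which a transition has positive probability exactly when no neuron spikes in both bins.*

*In (a) and (b), all weights and offsets are identified.*

*Proof* In each case the chain is irreducible, so all histories have positive probability.

In (a), transitions have the form $(x_{\rm old},y)\to(y,x_{\rm new})$. After a permutation of its columns, $P$ is block diagonal with blocks indexed by $y$. The oldest bin of neuron $i$ affects only neuron $i$, so each block is a Kronecker product of $N$ matrices of size two. Their determinants have the form $f(h+w_{ii}(K))-f(h)\ne0$.

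In (b), $\det P$ is analytic in the parameters, and by (a) it is not identically zero.

In (c), regard states as sets of spiking neurons and index the columns by their complements. The entry $(x,y)$ is then positive exactly when $x\subseteq y$. This matrix is triangular with a positive diagonal.

Finally, $P$ determines the parameters of (1) because $f$ is injective. ∎

The finite family (7) is thus an identifying set in the sense of Mishchenko (2016). Case (c) shows that an absolute refractory bin suffices, whatever the form of the interactions.

Some condition on $P$ is needed. If successive bins are independent with law $2^{-N}\big(1\pm\tfrac12(-1)^{\sum_ix_i}\big)$, even $N-1$ neurons per frame cannot reveal the sign.

### 3.2 Measuring instantaneous statistics with slow readings

The lags in Theorem 1 grow exponentially with $N$. In continuous time, the dependence on $N$ can be removed.

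Let $M_i$ denote multiplication by $x_i$. For neurons $i_1,\dots,i_m$, with repetitions allowed, put

$$G(s)=e^{s_1Q}M_{i_1}e^{s_2Q}M_{i_2}\cdots e^{s_mQ}M_{i_m}\mathbf 1.\tag{9}$$

The value of $G(s)$ at $x$ is the expected product of the activities at times $s_1,s_1+s_2,\dots$, starting from $x$. Its derivatives at $s=0$ are the functions $Q^{n_1}M_{i_1}\cdots Q^{n_m}M_{i_m}\mathbf 1$.

**Definition 3** An *instantaneous statistic of order $m$* is a function $\Phi=\mathcal P\mathbf 1$, where $\mathcal P$ is a real polynomial in the noncommuting operators $Q,M_1,\dots,M_N$ with at most $m$ factors $M_i$ in each term.

Examples are products of simultaneous activities and the rates of rapid sequences of transitions. The experimenter chooses $\mathcal P$ but does not know $\Phi$, which depends on $Q$.

A *trial* lasts for the time $2m\Delta$. It draws at random a list of at most $m$ neurons, a waiting time in $[\Delta,2\Delta]$ before each of them, and a real weight. It then reads these neurons one at a time. Its *score* $Y$ is the weight times the product of the readings.

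**Theorem 2** *For every instantaneous statistic $\Phi=\mathcal P\mathbf 1$ and every $\delta\in(0,1)$ there is a trial with the following property. In every $\Lambda$-local network (2) read through (4), if the trial starts at time $t$, then*

$$\big|E[Y\mid\text{past up to }t]-\Phi(\mathcal X_t)\big|\le\delta,\qquad |Y|\le C\delta^{-\gamma}.$$

*The trial and the constants depend only on $\mathcal P,\Lambda,\Delta,\tau,\sigma$. Relabeling the neurons in $\mathcal P$ merely relabels them in the trial.*

*Proof* See Appendix A. ∎

### 3.3 The hidden inputs problem

Define the direct effect of neuron $j$ on neuron $i$ by

$$J_{ij}(x)=r_i(x)\big|_{x_j=1}-r_i(x)\big|_{x_j=0}.$$

It vanishes identically when there is no synapse from $j$ to $i$.

**Theorem 3** *Consider a $\Lambda$-local network (2) of any size, started in any state and read through (4). Let $i\ne j$ and $\epsilon,\alpha\in(0,1/2)$. Each of the following is achieved, with probability at least $1-\alpha$, by a $(1,\Delta)$-protocol that reads only neurons $i$ and $j$.*

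*(a) With no knowledge of the form of the rates, it returns a number within $\epsilon$ of the interval $[\min J_{ij},\max J_{ij}]$, in time $C\epsilon^{-\gamma}\log(1/\alpha)$.*

*(b) If $r_i$ has the form (3) with $f(h)=e^h$, or with $f(h)=\beta/(1+e^{-h})$ and $\beta$ known, it returns $w_{ij}$ to within $\epsilon$, in time $C\epsilon^{-\gamma}\log(1/\alpha)$.*

*(c) If $r_i$ has the form (3) with any known continuous and strictly increasing $f$, it returns $w_{ij}$ to within $\epsilon$, in time $C_\epsilon\log(1/\alpha)$, with $C_\epsilon$ independent of $N$.*

Part (a) distinguishes an absent synapse from an excitatory one with $J_{ij}>2\epsilon$ and from an inhibitory one with $J_{ij}<-2\epsilon$.

*Proof* Put $U_i=(I-M_i)QM_i$ and $V_i=M_iQ(I-M_i)$. By (2),

$$U_ig(x)=(1-x_i)r_i(x)g(x^i),\qquad V_ig(x)=x_ig(x^i).$$

Thus $U_iV_i$ is multiplication by $(1-x_i)r_i$. For a polynomial $p$, the operator $H_p=(I-M_i)\,p(U_iV_i)$ is multiplication by $(1-x_i)p(r_i)$.

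Write $r^0=r_i(x)$, $r^1=r_i(x^j)$ and $B=(1-x_i)(1-x_j)r_j(x)$. For any polynomials $p$ and $q$,

$$H_pU_jH_q\mathbf 1=B\,p(r^0)\,q(r^1).\tag{10}$$

All these functions are therefore instantaneous statistics that involve only $M_i$ and $M_j$. We choose a numerator and a denominator as follows.

| Case | Numerator | Denominator | Ratio where $x_i=x_j=0$ |
|---|---|---|---|
| (a) | $B(r^1-r^0)$ | $B$ | $J_{ij}(x)$ |
| (b), exponential | $Br^1$ | $Br^0$ | $e^{w_{ij}}$ |
| (b), logistic | $Br^1(\beta-r^0)$ | $Br^0(\beta-r^1)$ | $e^{w_{ij}}$ |
| (c) | $B\,(p(r^1)-p(r^0))$ | $B$ | within $\epsilon/2$ of $w_{ij}$ |

In (c), $p$ is a polynomial with $|p(f(h))-h|\le\epsilon/4$ on $[-\lambda,\lambda]$, so in that case the constants also depend on $\epsilon$. In every row, both functions vanish unless $x_i=x_j=0$. On that set the denominator is at least $c$ and the ratio is bounded.

Run $n$ consecutive trials of a common length $L$, and let $x^{(1)},\dots,x^{(n)}$ be the states at their starts. In each trial, a fair coin selects the numerator or the denominator. Record twice the score from Theorem 2 for the selected function and zero for the other. By the Azuma–Hoeffding inequality, each of the two sample means is within $2\delta$ of the average of its function over $x^{(1)},\dots,x^{(n)}$. This fails with probability at most $4\exp(-cn\delta^{2+2\gamma})$.

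To bound the denominator from below, give each neuron a rate-1 Poisson clock that silences it and a rate-$R$ clock that proposes spikes. During a trial, with probability $p_0=(1-e^{-L})^2e^{-2RL}$, the silencing clocks of $i$ and $j$ both ring and neither proposal clock does. These events are independent across trials. Hence at least a fraction $p_0/4$ of the trials start with $x_i=x_j=0$, except with probability $2e^{-cn}$.

The ratio of the sample means is then within $C\delta$ of a weighted average of the last column of the table. Take $\delta=c\epsilon$ and $n=\lceil C\delta^{-2-2\gamma}\log(1/\alpha)\rceil$. In (b), take the logarithm of the ratio, using $e^{w_{ij}}\ge e^{-\lambda}$. ∎

Identity (10) explains why hidden inputs do not bias the estimate. It compares the rate of neuron $i$ just before and just after a spike of neuron $j$, with all other neurons in the same state. Theorem 2 makes this comparison available although no such pair of instants is ever observed.

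### 3.4 The speed of convergence and the best imaging strategy

The block-wise round-robin design of Mishchenko (2016) images two blocks simultaneously. The following version needs a single field of view.

Split the population into $\lceil N/k\rceil$ blocks of at most $k$ neurons. Run trials for every ordered pair of blocks, including equal ones. Image the first block whenever a trial calls for $i$, and the second whenever it calls for $j$. One trial then serves all pairs of neurons in the two blocks, and a union bound gives the next statement.

**Corollary 2** *Under the assumptions of Theorem 3(a) or 3(b), the corresponding conclusion holds simultaneously for all pairs, with probability at least $1-\alpha$, for a $(k,\Delta)$-protocol of imaging time $C(N/k)^2\epsilon^{-\gamma}\log(N/\alpha)$.*

When the whole population is covered, the extrapolation bias can itself be modeled. This reduces the exponent to 2.

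Let $\Theta$ be the set of parameters $\theta=(b,\mathcal W)$ in (3) for which $\mathcal W=(w_{ij})$ has at most $d\ge1$ nonzero entries in each row and each column. Let $\|\theta\|$ be the largest absolute entry.

**Theorem 4** *Let $\tau=0$. Let $f$ be known and continuously differentiable, with $f>0$ and $f'>0$ on $[-\lambda,\lambda]$.*

*(a) For every $\chi$ and all $\epsilon,\alpha\in(0,1/2)$, there are an estimator $\hat\theta$ and a nonadaptive $(k,\Delta)$-protocol with*

$$T\le C\,\frac{N^2}{k^2}\,\frac{\log(N/\alpha)}{\epsilon^2}$$

*such that $\Pr(\|\hat\theta-\theta\|\le\epsilon)\ge1-\alpha$ for every initial state and every $\theta\in\Theta$ of susceptibility at most $\chi$.*

*(b) There is a constant $\epsilon_0>0$ such that the following holds for $N\ge16$ and $\epsilon\le\epsilon_0$. Every $(k,\Delta)$-protocol that gives this guarantee for $\chi=2$ and $\alpha=1/4$, even an adaptive one with noise-free readings, has*

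$$T\ge c\,\frac{N^2}{k^2}\,\frac1{\epsilon^2}.$$

*Proof* Part (a) is proved in Appendix B and part (b) in Appendix C. ∎

## 4 Discussion and conclusions

In the models studied here, the field of view of a shotgun experiment can be reduced to one neuron, and the frame interval can exceed every time constant of the network. The probe must move between neurons within one running recording, and the times of the readings must be known. Separate recordings of individual neurons do not suffice in general (Simeon 2026).

Theorem 1 supplies identifying sets at finite $N$ without a Gaussian approximation. Theorem 3 removes the biases due to hidden inputs and to slow sampling together. Theorem 4 shows that the inverse-square law holds for sparse nonlinear networks of bounded susceptibility down to $k=1$, and that adaptive designs cannot avoid it.

These results concern what the data determine and how the cost scales. They do not give practical imaging times. The exponent produced by the proof of Theorem 2 grows rapidly with $\Lambda\Delta$. Some price for slowness is unavoidable: for $k=1$, Appendix C shows that the required time grows at least exponentially in $\Delta$. The estimators of Theorem 3 are explicit ratios of averages, but we make no claim of computational efficiency for the estimator of Theorem 4.

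The continuous-time results assume two-state neurons without transmission delays, and their proofs need adjustable waiting times. It remains open whether they extend to GLMs with unbounded synaptic currents or to a strictly periodic frame clock. We also do not know the best exponent in Theorem 3.

## Appendix A: Proof of Theorem 2

For complex $z$, put $M_i(z)=e^{zQ}M_ie^{-zQ}$. For an operator $A$, let

$$[A]_\nu=\inf\sum_Y\|A_Y\|e^{\nu|Y|},$$

where the infimum is over decompositions $A=\sum_YA_Y$ with $A_Y$ acting on $Y$. For $\nu\ge0$ we have $\|A\|\le[A]_\nu$.

**Lemma 2** *If $Q$ is $\Lambda$-local and $|z|\le1/(8\Lambda)$, then $[M_i(z)]_{1/2}\le2e$. If also $Q'$ is $\Lambda$-local and $Q-Q'$ is $\Lambda'$-local, then $\|M_i(z)-M_i'(z)\|\le2e\Lambda'/\Lambda$, where $M_i'(z)$ is formed with $Q'$.*

*Proof* The commutator of $Q_Z$ and $A_Y$ vanishes unless $Z$ meets $Y$. It acts on $Z\cup Y$ and has norm at most $2\|Q_Z\|\|A_Y\|$. So, for $0\le\nu'<\nu\le1$ and any decomposition of $A$,

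$$[QA-AQ]_{\nu'}\le2\Lambda\sum_Y|Y|\,e^{\nu'|Y|}\|A_Y\|\le\frac{2\Lambda}{e(\nu-\nu')}\sum_Ye^{\nu|Y|}\|A_Y\|.$$

Start from $[M_i]_1\le e$ and lower $\nu$ from 1 to $1/2$ in $n$ equal steps. The $n$-fold commutator then satisfies

$$[\mathrm{ad}_Q^nM_i]_{1/2}\le e\,(4\Lambda n/e)^n\le e\,n!\,(4\Lambda)^n.$$

Summing $M_i(z)=\sum_nz^n\,\mathrm{ad}_Q^nM_i/n!$ proves the first claim.

For the second, write $\mathrm{ad}_Q^n-\mathrm{ad}_{Q'}^n$ as a sum of $n$ products, each containing one factor $\mathrm{ad}_{Q-Q'}$. The same estimate gives the bound $e(\Lambda'/\Lambda)\sum_nn2^{-n}=2e\Lambda'/\Lambda$. ∎

Define

$$\Omega=\{s\in\mathbb C^m:\ \operatorname{dist}(s_a,[0,3\Delta])<\rho\text{ for all }a\},\qquad\rho=\frac1{8m\Lambda}.$$

**Lemma 3** *For any $\Lambda$-local Markov generator on finitely many binary variables, the entire function (9) satisfies $\|G(s)\|\le(2e)^m$ on $\Omega$.*

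*Proof* Choose $\bar s_a\in[0,3\Delta]$ with $|s_a-\bar s_a|<\rho$, and put $z_a=\sum_{l\le a}(s_l-\bar s_l)$. Then $|z_a|<1/(8\Lambda)$. Since $Q\mathbf 1=0$,

$$G(s)=e^{\bar s_1Q}M_{i_1}(z_1)\,e^{\bar s_2Q}M_{i_2}(z_2)\cdots e^{\bar s_mQ}M_{i_m}(z_m)\mathbf 1.\tag{11}$$

The semigroup factors are contractions, and Lemma 2 bounds the others. ∎

**Lemma 4** *Let $\mathcal D$ be a differential operator with constant real coefficients, and let $\delta\in(0,1)$. There are finitely many points $s^{(l)}\in[\Delta,2\Delta]^m$ and real weights $a_l$, with $\sum_l|a_l|\le C\delta^{-\gamma}$, such that every bounded holomorphic function $g$ on $\Omega$ satisfies*

$$\Big|\mathcal Dg(0)-\sum_la_l\,g(s^{(l)})\Big|\le\delta\,\sup_\Omega|g|.$$

*The constants depend only on $\mathcal D$ and $\Omega$.*

*Proof* Normalize so that $\sup_\Omega|g|=1$. Cauchy's estimates bound each derivative of $g$ on $[0,\Delta]^m$. Forward differences with step $c\delta$ therefore approximate $\mathcal Dg(0)$ to within $\delta/2$. They use values $g(s)$ with $s\in[0,\Delta/2]^m$, and their total absolute weight is at most $C\delta^{-\mathrm{ord}\,\mathcal D}$.

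Fix such a point $s$. The function $\phi(z)=g(s_1+z,\dots,s_m+z)$ is holomorphic and bounded by 1 on the $\rho$-neighborhood of $[0,2\Delta]$. Let $\psi$ map this neighborhood conformally onto the unit disc, with $\psi(\Delta)=0$ and $\psi'(\Delta)>0$. By symmetry, $\psi$ is real and increasing on the real axis. Write $\psi(0)=-u$, where $0<u<1$. Choose $v>0$ such that

$$v\le\psi(3\Delta/2),\qquad q=\frac{u+v}{1-v}<1.$$

Interpolate $\phi\circ\psi^{-1}$ by a polynomial at the points $lv/n$, $l=0,\dots,n$, and evaluate it at $-u$. Hermite's remainder formula, on circles tending to the unit circle, bounds the error by $q^{n+1}/(1-u)$. Since $u+v<1$, the absolute values of the Lagrange coefficients sum to at most

$$\sum_{l=0}^n\frac{(n/v)^n}{l!\,(n-l)!}\le(2e/v)^n.$$

The nodes correspond to $z\in[\Delta,3\Delta/2]$, and hence to points of $[\Delta,2\Delta]^m$.

Substitute this approximation for each value $g(s)=\phi(0)$ in the difference formula. Some $n\le C\log(2/\delta)$ makes the added error at most $\delta/2$. The total weight is then at most $C\delta^{-\gamma}$. ∎

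*Proof of Theorem 2.* Each term of $\mathcal P\mathbf 1$ is a known constant or a known multiple of a derivative at zero of a function (9). For $\tau=0$, Lemmas 3 and 4 approximate this derivative, uniformly in the starting state, by a weighted sum of expected products of readings.

For $\tau>0$, fix the starting values of $x$ and of the indicators. Let $G^c(s)=E\prod_ac_{i_a}(t_a)$, where $t_a=s_1+\dots+s_a$. Add auxiliary binary variables $y_1,\dots,y_m$. They start independently with means $c_{i_a}(0)$, and $y_a$ copies neuron $i_a$ whenever its own Poisson clock of rate $1/\tau$ rings. Given the path of the network, these variables are independent and have means $c_{i_a}(t)$. Hence $G^c(s)=E\prod_ay_a(t_a)$.

The enlarged generator is $(\Lambda+2e^2m/\tau)$-local. By Lemma 3, $G^c$ extends to an entire function bounded by $(2e)^m$ on the corresponding domain $\Omega$. The paths $c_i$ are Lipschitz, and a fixed time is almost surely not a jump time. So (4) and differentiation under the expectation give

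$$G=\prod_{a=1}^m\Big(1+\tau\frac{\partial}{\partial t_a}\Big)G^c\qquad\text{for }0<t_1<\dots<t_m.$$

Both sides are entire, so the identity holds everywhere. Every derivative of $G$ at zero is thus of the form $\mathcal DG^c(0)$, and Lemma 4 applies again.

In either case, apply Lemma 4 with accuracy $c\delta$ to each term of $\mathcal P$. This gives a single weighted sum that approximates $\Phi$ to within $\delta$, with total weight $A=\sum_l|a_l|\le C\delta^{-\gamma}$. Constants count as empty products. The trial selects term $l$ with probability $|a_l|/A$, takes its readings, and uses the weight $A\operatorname{sign}(a_l)$. The independent noise terms do not change the expected product, and $|Y|\le A(1+\sigma)^m$. ∎

## Appendix B: Proof of Theorem 4(a)

Let $\theta,\theta'\in\Theta$, where $\theta$ has susceptibility at most $\chi$. Put $\eta=\|\theta-\theta'\|$. Primes denote quantities belonging to $\theta'$, and $\pi,\pi'$ are the stationary laws. Complex functions are treated through their real and imaginary parts.

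**Step 1. Correlations are Lipschitz in the parameters on $\Omega$.** We claim that every function (9) satisfies

$$\sup_{s\in\Omega}|\pi G(s)-\pi'G'(s)|\le C\eta,\tag{12}$$

where $C$ also depends on $m$.

By sparsity, the rates of the two networks differ by at most $C\eta$. Hence $\|(Q-Q')g\|\le C\eta|g|_1$. As in Lemma 1(a), $Q$ and $Q'$ are $\Lambda$-local and $Q-Q'$ is $C\eta$-local. Since $\pi'Q'=0$, (5) gives

$$|\pi'g-\pi g|=\Big|\int_0^\infty\pi'(Q'-Q)e^{tQ}g\,dt\Big|\le C\eta\,|g|_1.\tag{13}$$

Put $\|g\|_*=\|g\|+|g|_1$. An operator $A_Y$ acting on $Y$ commutes with flips outside $Y$, so

$$\|A_Yg\|_*\le(1+2|Y|)\,\|A_Y\|\,\|g\|_*.$$

By Lemma 2 and (6), every factor in (11) is therefore bounded for $\|\cdot\|_*$. In particular, $\|G(s)\|_*\le C$ on $\Omega$.

The difference of two corresponding factors has norm at most $C\eta$ as a map from $\|\cdot\|_*$ to $\|\cdot\|$. For $M_i(z)$ this follows from Lemma 2. For the semigroups it follows from (6) and

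$$e^{tQ}-e^{tQ'}=\int_0^te^{(t-u)Q'}(Q-Q')e^{uQ}\,du.$$

Replacing the factors one at a time, from the left, gives $\|G(s)-G'(s)\|\le C\eta$. Together with (13), this proves (12).

**Step 2. Five pair statistics control the parameters.** Given $\zeta>0$, choose a polynomial $p$ such that $\omega(h)=p(f(h))-h$ and its derivative are both bounded by $\zeta$ on $[-\lambda,\lambda]$. This is possible because $f^{-1}$ is continuously differentiable. By the proof of Theorem 3, the following are instantaneous statistics of the pair $(i,j)$:

$$\Phi^1=B\,(p(r^1)-p(r^0)),\qquad\Phi^2=B,\qquad\Phi^3=(1-x_i)\,p(r_i),$$

$$\Phi^4=(1-x_i)x_j,\qquad\Phi^5=1-x_i.$$

Let $\varphi$ be the vector of their stationary means over all pairs. Then

$$\varphi^1_{ij}=w_{ij}\varphi^2_{ij}+\pi E_{ij},\qquad \varphi^3_i=b_i\varphi^5_i+\sum_jw_{ij}\varphi^4_{ij}+\pi E_i,\tag{14}$$

where

$$E_{ij}=B\,[\omega(h_i(x^j))-\omega(h_i(x))],\qquad E_i=(1-x_i)\,\omega(h_i(x)).$$

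Each remainder $E$ depends on at most $2d+2$ neurons and satisfies $\|E\|\le C\zeta$ and $\|E-E'\|\le C\zeta\eta$. By (13), $|\pi E-\pi'E'|\le C\zeta\eta$.

The clock argument in the proof of Theorem 3 gives $\varphi^2_{ij},\varphi^5_i\ge c$. Subtract the primed version of (14). The first identity bounds the differences of the weights. The second, whose sum involves at most $2d$ indices, then bounds those of the offsets. We obtain

$$\eta\le C_1\|\varphi-\varphi'\|+C_1\zeta\eta,$$

with $C_1$ independent of $\zeta$. Fix $\zeta=1/(4C_1)$. This fixes $p$ and the five statistics.

**Step 3. The extrapolation error is absorbed.** Take the trials of Theorem 2 for these statistics, with accuracy $\delta$. Let $\mu(\theta)$ be the vector of their stationary mean scores. Apply Lemma 4 to the functions $\pi G-\pi'G'$ and use (12). This gives

$$\big\|(\varphi-\varphi')-(\mu(\theta)-\mu(\theta'))\big\|\le C_2\,\delta\,\eta,$$

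with $C_2$ independent of $\delta$. Fix $\delta\le1/(4C_1C_2)$. By Step 2,

$$\|\theta-\theta'\|\le2C_1\,\|\mu(\theta)-\mu(\theta')\|.\tag{15}$$

This $\delta$ does not depend on $\epsilon$, so the scores are bounded by a constant.

**Step 4. Estimation.** A sweep consists of the five trials, padded to a common length $L$, for every ordered pair of blocks. It lasts for the time $S=5\lceil N/k\rceil^2L$. Perform $n$ sweeps and let $\hat\mu$ be the vector of average scores.

Fix one coordinate of $\hat\mu$. Its trials start in states $x^{(1)},\dots,x^{(n)}$, which form a Markov chain with transition operator $e^{SQ}$. Let $Y_l$ be their scores, and let $g(x)$ be the mean score from state $x$. By Step 1, $\|g\|_*\le C$. The variables $Y_l-g(x^{(l)})$ are bounded martingale differences.

For $l\ge1$, (6) gives

$$\|e^{lSQ}g-\pi g\|\le|e^{lSQ}g|_1\le C\int_{lS-L}^{lS}|e^{tQ}g|_1\,dt.$$

By (5), the function $v=\sum_{l\ge0}(e^{lSQ}g-\pi g)$ therefore satisfies $\|v\|\le C$. Since $g-\pi g=v-e^{SQ}v$, the sum $\sum_l(g(x^{(l)})-\pi g)$ is a martingale with bounded increments plus a term of size at most $2\|v\|$.

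The Azuma–Hoeffding inequality and a union bound now show that $n=\lceil C\epsilon^{-2}\log(N/\alpha)\rceil$ sweeps give $\|\hat\mu-\mu(\theta)\|\le\epsilon/(4C_1)$ with probability at least $1-\alpha$.

Let $\hat\theta$ minimize the continuous function $\|\mu(\cdot)-\hat\mu\|$ on the compact set $\Theta$. Then $\|\mu(\hat\theta)-\mu(\theta)\|\le\epsilon/(2C_1)$. Inequality (15) requires no bound on the susceptibility of $\hat\theta$, so $\|\hat\theta-\theta\|\le\epsilon$. The imaging time is $nS$. ∎

## Appendix C: Proof of Theorem 4(b)

**Step 1. Reduction to a search problem.** Set all offsets to zero and start the network from silence. Choose $\lfloor N/4\rfloor$ target neurons. Give them distinct drivers, chosen uniformly among the other neurons, each connected to its target with weight $3\epsilon$. All other weights are zero.

Put $\beta=f(0)$, $\kappa=1+\beta$ and $\epsilon'=f(3\epsilon)-f(0)\le C\epsilon$. For small $\epsilon$ these networks lie in $\Theta$, and by (6) their susceptibility is at most 2. An estimate accurate to $\epsilon$ reveals every driver.

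The protocol takes at most $kT/\Delta$ readings. By Markov's inequality, some target $i$ is read more than

$$n_0=\frac{8kT}{\Delta\lfloor N/4\rfloor}$$

times with probability at most $1/8$. Stop the protocol, without an answer, before it exceeds this number. It still names the driver of $i$ with probability at least $5/8$. Fix the drivers of the other targets so that this remains true. The driver of $i$ is then uniform on a set $\mathcal B$ of at least $N/2$ neurons.

Let $P_j$ be the law of the record when the driver is $j\in\mathcal B$. Let $P_0$ be its law when the driver is an additional neuron that cannot be read. We prove below that

$$\mathrm{KL}(P_0\,\|\,P_j)\le C\epsilon^2\,E_0\sum_{t\in\mathcal T_i}\sum_{t'\in\mathcal T_j}e^{-\kappa|t-t'|},\tag{16}$$

where $\mathcal T_l$ is the set of times at which neuron $l$ is read.

Frames contain at most $k$ neurons and are at least $\Delta$ apart. So the sum of (16) over $j$ is at most $C\epsilon^2kn_0$. Pinsker's and Jensen's inequalities give

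$$\frac58\le\frac1{|\mathcal B|}\sum_{j\in\mathcal B}P_j(\text{answer}=j)\le\frac2N+\Big(\frac{C\epsilon^2kn_0}{N}\Big)^{1/2}.$$

For $N\ge16$, this yields $T\ge cN^2/(k^2\epsilon^2)$.

**Step 2. The conditional laws.** All neurons other than $i$, $j$ and the additional one evolve independently of these three, with the same law under $P_0$ and $P_j$. They contribute nothing to the divergence.

Condition on the record so far. Under $P_j$, let $a$ and $q$ be the means of neuron $i$ and of its driver, and let $v$ be their covariance. Between frames, with $y=q(1-a)-v\in[0,1]$,

$$\dot a=\beta-\kappa a+\epsilon'y,\qquad\dot q=\beta-\kappa q,\qquad\dot v=-2\kappa v+\epsilon'(1-q)y.\tag{17}$$

A reading $z$ of $i$ alone sets $a=z$ and $v=0$. It changes $q$ by $v(z-a)/(a(1-a))$, evaluated just before the reading. A reading of $j$ alone acts symmetrically. A reading of both fixes both means and sets $v=0$.

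Under $P_0$, let $a',q',v'$ be the same quantities for $i$ and its driver, given the same record. They follow the same rules but ignore the readings of $j$. Under $P_0$, neuron $j$ is independent of this pair. Its mean $s$ satisfies $\dot s=\beta-\kappa s$ and is reset whenever $j$ is read.

By (17), $0\le v,v'\le\epsilon'$ at all times. Just before a frame, all five means lie in $[c,1-c]$. Hence a reading of one neuron moves the mean of the other by at most $C\epsilon$.

**Step 3. Comparison of the conditional laws.** Let $u_i$ and $u_j$ be the times since $i$ and $j$ were last read, taken to be infinite before the first reading.

The difference $q-s$ decays at rate $\kappa$. It vanishes when $j$ is read, and it jumps by at most $C\epsilon$ when only $i$ is read. Summing a geometric series gives

$$|q-s|\le C\epsilon\,e^{-\kappa u_i}.\tag{18}$$

Put $e_1=|a-a'|+|v-v'|$ and $e_2=|q-q'|$. The difference $a-a'$ decays at rate $\kappa$, with forcing at most $C\epsilon$, and its size increases by at most $C\epsilon$ at a frame. So $e_1\le C\epsilon$ at all times. Between frames, (17) gives

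$$\dot e_1\le-\kappa e_1+C\epsilon(e_1+e_2),\qquad\dot e_2=-\kappa e_2.$$

A reading of $i$ alone sets $e_1$ to zero and increases $e_2$ by at most $C_0e_1$, for a constant $C_0\ge1$. Thus $e_2+C_0e_1$ does not increase at such a reading. For small $\epsilon$, it decays between frames at rate at least $\kappa/2$. It is zero until $j$ is first read, and it is at most $C$ after each reading of $j$. Therefore $e_1+e_2\le Ce^{-\kappa u_j/2}$. Inserting this into the inequality for $\dot e_1$ yields

$$e_1\le C\epsilon\,e^{-\kappa u_j/2}.\tag{19}$$

For small $\epsilon$, every outcome for $i$ and $j$ in a frame has conditional probability at least $c$. The conditional divergence of a frame is therefore at most a constant times the squared difference of these probabilities. By (18) and (19), it is at most

- $C\epsilon^2e^{-\kappa u_j}$ if $i$ is read without $j$;
- $C\epsilon^2e^{-\kappa u_i}$ if $j$ is read without $i$;
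- $C\epsilon^2$ if both are read.

The choices of the protocol have the same conditional law under both hypotheses. The chain rule for the divergence now gives (16). ∎

For $\Delta\ge1$, the constants in Steps 2 and 3 can be chosen independently of $\Delta$. If also $k=1$, every term in (16) has $|t-t'|\ge\Delta$, and the sum over $j$ gains a factor $e^{-\kappa\Delta}$. The lower bound then improves to $T\ge c\,e^{\Delta}N^2/\epsilon^2$, with $c$ independent of $\Delta$.
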